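\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Adaptive DC Microgrid Control Under Exponentially Unbounded False Data Injection Attacks: A Counterexample and Short Proofs of Corrected Bounds for the Consensus Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper examines the theorem of Zhang, Rajabinezhad, Wang, Zhao, and Zuo that an adaptive secondary controller keeps the regulation error of a DC microgrid (MG) uniformly ultimately bounded (UUB) under every input attack with an exponential envelope. The theorem cannot be proved as stated, because it is false: an explicit attack of polynomial growth makes the error unbounded. Three corrected statements are then proved by elementary arguments, for the consensus model used in the original proof, with a bidirectional leader-rooted graph and a vanishing masking error. First, the unchanged controller achieves UUB regulation, with a bound and a settling time independent of the initial error, if each attack is bounded by an affine function of the running maximum of its own absolute integral. This covers all attack signals in the original experiments. Second, the unchanged controller bounds the time-averaged error under every attack with an exponential envelope. Third, one extra term in the adaptive law, which makes the gains diverge, gives UUB regulation for that entire class.
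\end{abstract}

\begin{IEEEkeywords}
Adaptive gain, counterexample, DC microgrid, FDI attack, maximum principle, ultimate boundedness.
\end{IEEEkeywords}

\section{INTRODUCTION}
Distributed secondary control lets the converters of a DC microgrid (MG) regulate their average voltage and share the load by exchanging data with neighbors \cite{nasirian}. False data injection (FDI) into the control inputs can defeat both goals, and the injected signals need not be bounded \cite{zuo}. Zhang \emph{et al.} \cite{zhang} consider exponentially unbounded FDI (EU-FDI) attacks, restricted only by $|\delta_i(t)|\le e^{\kappa_it}$. They combine the output masks of \cite{altafini} with an exponential adaptive coupling gain. Their main result, \cite[Theorem~1]{zhang}, asserts that the regulation error is uniformly ultimately bounded (UUB) under every such attack.

Gains that grow with the accumulated error have been widely studied. \cite{berger} surveys high-gain adaptation, \cite{karafyllis} suppresses bounded disturbances of unknown size, and \cite{li} designs node-based adaptive gains for consensus. For uncertainties of unknown magnitude, \cite{bartolini} designs adaptive sliding modes from a bound on logarithmic derivatives, which is the closest precedent known to us for the attack condition used below. Exponential envelopes also appear in the recent designs \cite{raj1,raj2}. The proof of \cite[Theorem~1]{raj2} explicitly requires that, after a finite time, the gain dominate the envelope whenever the error is large.

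The proof in \cite{zhang} needs the same domination. It obtains it in \cite[eq.~(32)]{zhang} by replacing the integral $\int_0^t|\zeta_i|$ of the local error with $t|\zeta_i(t)|$. An error can, however, have arbitrarily high peaks and a finite integral. This paper shows that an attacker can produce such an error, so \emph{no proof of the theorem at its stated strength exists}. It then gives short proofs of statements that do hold. The contributions are the following.
\begin{itemize}
\item[1)] The theorem is disproved for the consensus model used in its proof, on every admissible graph and for all controller gains (Theorem~\ref{thm:false}). It is also disproved for the unreduced equations of a resistive MG with small mask amplitudes (Theorem~\ref{thm:circuit}).
\item[2)] For the consensus model with vanishing masking error, the UUB conclusion is proved for the unchanged controller under \emph{gradual} attacks, whose amplitude is limited by what they have already injected (Theorem~\ref{thm:gradual}). These include bounded signals, exponentials, and the polynomially unbounded attacks of \cite{zhang}.
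\item[3)] For the same model and \emph{all} EU-FDI attacks, the unchanged controller satisfies a sharp bound on the time-averaged local error (Theorem~\ref{thm:mean}). Adding a ramp to the adaptive law restores the UUB conclusion (Theorem~\ref{thm:ramp}).
\end{itemize}

The proofs rest on two observations: the adaptive law is a linear filter that can be solved, and the converter with the largest weighted error always detects it. No lemma of \cite{zhang} is used. The masks are left as they are, and nothing new is claimed about privacy.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} defines the attack classes and proves the main results. Section~\ref{sec:val} treats the unreduced equations and concrete attack signals, and Section~\ref{sec:conc} concludes.

\noindent\textit{Notations:}
$\mathbf 1_N$ is the all-ones vector and $\|\cdot\|$ is the maximum norm. The graph $\mathscr G$ has one leader and $N$ converters. As in \cite{zhang}, links between converters are bidirectional, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L$. The pinning gain $g_i\ge0$ is positive exactly when converter $i$ hears the leader. We write $\mathcal H=\mathcal L+\operatorname{diag}(g_i)$ and $\mathcal C=\operatorname{diag}(c_i)$, where $c_i>0$ are the coupling gains. Attacks are measurable and locally bounded, and differential relations hold almost everywhere (a.e.). Equation numbers of \cite{zhang} refer to its arXiv version.

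\section{Cooperative Secondary Control Model}
\label{sec:model}

Converter $i$ has voltage $V_i$, current $I_i$, virtual impedance $R_i>0$, and an estimate $\bar V_i$ of the average voltage. With control $u_i$ and attack $\delta_i$, the equations of \cite{zhang} are
\begin{align}
\dot V_i+R_i\dot I_i&=u_i+\delta_i,\label{eq:droop}\\
\dot{\bar V}_i&=\dot V_i+c_i\sum\nolimits_ja_{ij}(\bar V_j-\bar V_i).\label{eq:obs}
\end{align}
At the desired operating point, $\bar V_i=V_{\rm ref}$ and all $R_iI_i$ share one value $kI_{ss}^{\rm pu}$. With $\Theta_{\rm ref}=V_{\rm ref}+kI_{ss}^{\rm pu}$, the regulation error is
\begin{equation}
\varepsilon_i=\bar V_i+R_iI_i-\Theta_{\rm ref}.
\end{equation}
The converters exchange the masked signals
\begin{equation}
\label{eq:mask}
\begin{aligned}
\phi_i&=(1+\lambda_ie^{-\varrho_it})(\bar V_i+\gamma_ie^{-\theta_it}),\\
\psi_i&=(1+\lambda_ie^{-\mu_it})(I_i+\gamma_ie^{-\epsilon_it}),
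\end{aligned}
\end{equation}
whose decay rates are positive. Put $\Phi_i=\phi_i+R_i\psi_i$. The controller, which runs from $t=0$, is
\begin{align}
\zeta_i&=c_i\Big(\sum\nolimits_ja_{ij}(\Phi_j-\Phi_i)+g_i(V_{\rm ref}-\phi_i)\Big),\label{eq:zeta}\\
u_i&=e^{\xi_i}\zeta_i,\label{eq:u}\\
\dot\xi_i&=\alpha_i|\zeta_i|-\beta_i(\xi_i-\hat\xi_i),\quad
\dot{\hat\xi}_i=\rho_i(\xi_i-\hat\xi_i),\label{eq:adapt}
\end{align}
where $\alpha_i,\beta_i,\rho_i>0$.

The stability analysis of \cite{zhang} is carried out on a first-order consensus model \cite[eqs.~(23), (24)]{zhang}. In terms of the masked error $x_i=\Phi_i-\Theta_{\rm ref}$, it reads
\begin{equation}
\label{eq:model}
\dot x=u+\delta,\qquad \zeta=-\mathcal C\mathcal Hx .
\end{equation}
Throughout Section~\ref{sec:main}, the closed loop is \eqref{eq:u}--\eqref{eq:model}.

\begin{assumption}
\label{ass:tree}
Every converter can be reached from the leader along a path in $\mathscr G$.
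\end{assumption}

\begin{assumption}
\label{ass:mask}
There is a fixed bounded function $\omega(t)\to0$ such that $\|x-\varepsilon\|\le\omega(t)(1+\|\varepsilon\|)$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:tree} is the spanning-tree assumption of \cite{zhang}. Assumption~\ref{ass:mask} makes precise the last step of the proof there, which identifies $x$ with $\varepsilon$ as $t\to\infty$. It follows from \eqref{eq:mask} if, for example, $\varrho_i=\mu_i$. Its only role is to pass between $x$ and $\varepsilon$: once $\omega\le1/2$,
\begin{equation}
\label{eq:transfer}
\|\varepsilon\|\le2\|x\|+2\omega,\qquad \|x\|\le2\|\varepsilon\|+1 .
\end{equation}
The reduction to \eqref{eq:model} replaces the current in the pinning term by its steady-state value, and it drops the mask and observer terms from $\dot\Phi_i$. Our positive results take this model as given. Theorem~\ref{thm:circuit} shows that the counterexample does not depend on it.
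\end{remark}

\begin{lemma}
\label{lem:p}
Given Assumption~\ref{ass:tree}, $\mathcal H$ is positive definite, and $p=(\mathcal C\mathcal H)^{-1}\mathbf 1_N$ has positive entries.
\end{lemma}
\begin{proof}
The form $z^{\rm T}\mathcal Hz=\frac12\sum_{i,j}a_{ij}(z_i-z_j)^2+\sum_ig_iz_i^2$ vanishes only if $z$ is constant along links and zero at pinned nodes, that is, only if $z=0$. If the smallest entry $p_i$ of $p$ were nonpositive, then $1/c_i=\sum_ja_{ij}(p_i-p_j)+g_ip_i\le0$, which is impossible.
\end{proof}

\section{Attack-Resilience Analysis}
\label{sec:main}

This section fixes the attack classes, derives two properties of the controller, and uses them to prove the main results.

\subsection{Problem Formulation}

\begin{definition}[EU-FDI Attack \cite{zhang}]
\label{def:eu}
An attack is EU-FDI if $|\delta_i(t)|\le e^{\kappa_it}$ for all $i$ and $t\ge0$, with constants $\kappa_i>0$.
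\end{definition}

Our counterexamples obey this definition exactly. Our positive results also allow a prefactor $\Delta>0$:
\begin{equation}
\label{eq:env}
|\delta_i(t)|\le\Delta e^{\kappa t},\qquad i=1,\dots,N .
\end{equation}
Every EU-FDI attack satisfies \eqref{eq:env} with $\Delta=1$ and $\kappa=\max_i\kappa_i$.

\begin{definition}[Gradual Attack]
\label{def:grad}
An attack is gradual with constants $\Delta,\kappa>0$ if, for all $i$ and $t\ge0$,
\begin{equation}
\label{eq:grad}
|\delta_i(t)|\le F_i(t):=\Delta+\kappa\max_{0\le s\le t}\Big|\int_0^s\delta_i\Big| .
\end{equation}
\end{definition}

\begin{remark}
The envelope in \eqref{eq:env} equals $\Delta+\kappa\int_0^t\Delta e^{\kappa s}\dd s$. Definition~\ref{def:grad} replaces the amount that could have been injected by the amount that was injected. The function $F_i$ is continuous and nondecreasing, and for $r\le s$,
\begin{equation}
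\label{eq:Finc}
F_i(s)-F_i(r)\le\kappa\max_{r\le\tau\le s}\Big|\int_r^\tau\delta_i\Big|\le\kappa\int_r^sF_i .
\end{equation}
Gr\"onwall's inequality then gives
\begin{equation}
\label{eq:Fexp}
F_i(s)\le F_i(r)e^{\kappa(s-r)} .
\end{equation}
Hence gradual attacks satisfy \eqref{eq:env}. The extreme attack $\delta_i=\Delta e^{\kappa t}$ is itself gradual.
\end{remark}

\begin{definition}[\cite{khalil}]
\label{def:uub}
The error $\varepsilon$ is UUB if there are $b,c>0$ such that each $a\in(0,c)$ admits a time $t_1$ for which, whatever $t_0\ge0$ is, $\|\varepsilon(t_0)\|\le a$ implies $\|\varepsilon(t)\|\le b$ for all $t\ge t_0+t_1$.
\end{definition}

\noindent\textbf{Problem} (Resilience of the Adaptive Controller)\textbf{.}
\textit{Decide whether, as asserted in \cite[Theorem~1]{zhang}, Assumption~\ref{ass:tree} makes $\varepsilon$ UUB under every EU-FDI attack. If not, determine which guarantees hold.}

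\subsection{Properties of the Controller}

Define $\sigma_i=\beta_i+\rho_i$, $\nu_i=\alpha_i\rho_i/\sigma_i$, $\underline\nu=\min_i\nu_i$, $\bar p=\max_ip_i$, and
\[
w=\exp\max_i\max\{|\xi_i(0)|,|\hat\xi_i(0)|\}\ge1 .
\]
The accumulated error $\eta_i$ and its filtered version $\hat\eta_i$ are given by
\begin{equation}
\label{eq:eta}
\dot\eta_i=\nu_i|\zeta_i|,\qquad\dot{\hat\eta}_i=\sigma_i(\eta_i-\hat\eta_i),
\end{equation}
with $\eta_i(0)=\hat\eta_i(0)=0$.

\begin{lemma}
\label{lem:gain}
The functions $\eta_i$ and $\hat\eta_i$ are nondecreasing, $0\le\hat\eta_i\le\eta_i$, and
\begin{equation}
\label{eq:gain}
w^{-1}e^{\eta_i}\le e^{\xi_i}\le w\,e^{\eta_i+(\beta_i/\rho_i)(\eta_i-\hat\eta_i)} .
\end{equation}
\end{lemma}
\begin{proof}
The first claims follow from $\eta_i-\hat\eta_i=\int_0^te^{-\sigma_i(t-s)}\dot\eta_i(s)\,\dd s\ge0$. By substitution, the pair $\big(\eta_i+\frac{\beta_i}{\rho_i}(\eta_i-\hat\eta_i),\,\hat\eta_i\big)$ solves the linear system \eqref{eq:adapt} with zero initial data. The initial data add to $\xi_i$ the term
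\[
\xi_i(0)-\frac{\beta_i}{\sigma_i}(1-e^{-\sigma_it})\big(\xi_i(0)-\hat\xi_i(0)\big),
\]
which lies between $\xi_i(0)$ and $\hat\xi_i(0)$.
\end{proof}

We measure the error by
\[
W=\max_i|x_i|/p_i ,
\]
a standard Lyapunov function for positive systems \cite{rantzer}. At each time, the smallest index attaining the maximum is called \emph{active}.

\begin{lemma}
\label{lem:max}
Given Assumption~\ref{ass:tree}, solutions exist for all $t\ge0$, and a.e.\ the active index $i$ satisfies
\begin{equation}
\label{eq:max}
\dot\eta_i\ge\nu_iW,\qquad p_i\dot W\le-w^{-1}e^{\eta_i}W+|\delta_i| .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\varsigma=\pm1$ with $\varsigma x_i=p_iW$. The vector $z=Wp-\varsigma x$ is nonnegative and $z_i=0$, so
\[
W+\varsigma\zeta_i=(\mathcal C\mathcal Hz)_i=-c_i\sum\nolimits_ja_{ij}z_j\le0 .
\]
Thus $|\zeta_i|\ge W$, which is the first inequality. With $i$ and $\varsigma$ held fixed, the nonnegative function $p_iW-\varsigma x_i$ vanishes at the time considered. Hence, wherever the locally Lipschitz functions $W$ and $x$ are differentiable,
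\[
p_i\dot W=\varsigma\dot x_i\le-e^{\xi_i}W+|\delta_i| ,
\]
and \eqref{eq:gain} gives the second inequality. In particular, $x$ is bounded on bounded time intervals. By \eqref{eq:adapt}, so are $\xi$ and $\hat\xi$, and no solution escapes in finite time.
\end{proof}

\subsection{Main Results}

The counterexample uses the integrand of Goursat's classical integral \cite{goursat},
\[
f(t)=\frac{t}{1+t^6\sin^2t},\qquad t\ge0 .
\]
It satisfies $0\le f(t)\le t$ and
\begin{equation}
\label{eq:f}
f(n\pi)=n\pi,\quad\int_0^\infty f<\infty,\quad|\dot f|\le(1+t)^4 .
\end{equation}
Indeed, for $n\ge1$ and $|s|\le\pi/2$, the bound $|\sin s|\ge2|s|/\pi$ gives $f(n\pi+s)\le5n/(1+n^6s^2)$, whose integral over $s$ is at most $5\pi/n^2$. Also, with $z=t^3\sin t$, one has $|\dot f|\le1+t|\dot z|\le1+3t^3+t^4$.

\begin{theorem}
\label{thm:false}
Given Assumption~\ref{ass:tree}, fix any controller gains, any $\xi_i(0)$ and $\hat\xi_i(0)$, and any $\kappa_i>0$. There is a smooth EU-FDI attack with these rates, of size $O(t^4)$, for which the solution of \eqref{eq:u}--\eqref{eq:model} with $x(0)=0$ satisfies
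\[
\liminf_{t\to\infty}\|x(t)\|=0,\qquad\limsup_{t\to\infty}\|x(t)\|=\infty .
\]
Under Assumption~\ref{ass:mask} the same holds for $\varepsilon$, so $\varepsilon$ is not UUB.
\end{theorem}
\begin{proof}
We choose the trajectory and then read off the attack. For $0<\vartheta\le1$, let $x=\vartheta f\mathbf 1_N$, so that $\zeta_i=-\vartheta c_ig_if$, and let $\xi_i,\hat\xi_i$ solve \eqref{eq:adapt}. Since $f$ is integrable, $\eta_i$ is bounded uniformly in $t$ and $\vartheta$. By \eqref{eq:gain}, so is $e^{\xi_i}$. Equation \eqref{eq:model} holds with
\[
\delta_i=\vartheta\big(\dot f+c_ig_ie^{\xi_i}f\big).
\]
This function is smooth because $|\zeta_i|=\vartheta c_ig_if$ is. By \eqref{eq:f}, $|\delta_i|\le\vartheta A(1+t)^4$ with $A$ independent of $\vartheta$. For small $\vartheta$, this is at most $e^{\kappa_it}$ for all $t\ge0$. The two limits follow from \eqref{eq:f}, and they pass to $\varepsilon$ by \eqref{eq:transfer}.
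\end{proof}

\begin{remark}
No slower envelope that tends to infinity repairs the statement, even if only converter 1 is attacked. Once an attack has stopped, $W$ decays exponentially by \eqref{eq:max}, so $\eta_1$ stays bounded. Now apply $\delta_1=h$ on a later interval $[T,T+1]$. If $\|x\|\le n$ there, then \eqref{eq:eta} and \eqref{eq:gain} bound $|u_1|$ by a number $U$ independent of $T$ and $h$, and integrating \eqref{eq:model} gives $h\le2n+U$. The attacker can therefore pick a larger $h$, wait until the envelope permits it, and force $\|x\|>n$. Repeating this for $n=1,2,\dots$ makes $x$ unbounded.
\end{remark}

Definition~\ref{def:grad} removes the advantage of waiting, and this is enough to recover the conclusion of \cite{zhang}.

\begin{theorem}
\label{thm:gradual}
Given Assumption~\ref{ass:tree}, let the attack be gradual with constants $\Delta,\kappa$. There is a number $b$, depending only on the graph, the controller gains, $w$, $\Delta$, and $\kappa$, such that every solution of \eqref{eq:u}--\eqref{eq:model} satisfies
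\[
\|x(t)\|\le b\qquad\text{for all }t\ge1,
\]
whatever $x(0)$ is. Under Assumption~\ref{ass:mask}, $\varepsilon$ is UUB with ultimate bound $2b+1$ and arbitrary $c$.
\end{theorem}
\begin{proof}
\emph{Step 1: The initial error is forgotten.} Let
\[
L=\max\{2w\Delta e^{\kappa},\;4Nw\bar p/\underline\nu\}.
\]
We claim that $W(t_*)\le L$ for some $t_*\in[0,1]$. Suppose not. Then $|\delta_i|\le W/(2w)$ on $[0,1]$, and \eqref{eq:max} gives $\dot W\le-e^{\eta_i}W/(2w\bar p)$ for the active index $i$. Let $\tau_j(t)$ be the time that $j$ has spent active during $[0,t]$. Since $W$ decreases, \eqref{eq:max} also gives $e^{\eta_j}\ge\eta_j\ge\underline\nu\tau_jW$. Therefore
\[
\frac{\dd}{\dd t}\frac1W\ge\frac{\underline\nu\,\tau_i}{2w\bar p}
=\frac{\underline\nu}{4w\bar p}\,\frac{\dd}{\dd t}\sum_j\tau_j^2 .
\]
As $\sum_j\tau_j(1)=1$, we have $\sum_j\tau_j(1)^2\ge1/N$. Hence $W(1)\le L$, a contradiction.

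\emph{Step 2: Each gain follows its attack.} Put $m(t)=\max_{[t_*,t]}W$. We claim that, for all $i$ and $t\ge t_*$,
\begin{equation}
\label{eq:follow}
wF_i(t)e^{-\eta_i(t)}\le K\max\Big\{1,\max_{t_*\le s\le t}m(s)e^{-\eta_i(s)}\Big\}.
\end{equation}
Here $\ell_i=\kappa/\sigma_i+\ln2$, and $K$ is the largest of $1$, $L$, and the numbers
\[
2w\kappa e^{\ell_i}\big(2p_i+we^{\beta_i\ell_i/\rho_i}/\nu_i\big),\qquad i=1,\dots,N .
\]
Fix $i$ and drop it from the notation. Let $s$ maximize $Fe^{-\hat\eta}$ over $[t_*,t]$. Since $\hat\eta\le\eta$, it suffices to bound $wF(s)e^{-\hat\eta(s)}$. If $F(s)\le2F(t_*)$, this quantity is at most $2w\Delta e^\kappa\le K$.

Otherwise, choose $r\in(t_*,s)$ with $F(r)=F(s)/2$. Maximality and \eqref{eq:Fexp} give
\[
\hat\eta(s)-\hat\eta(\tau)\le\ln\frac{F(s)}{F(\tau)}\le\kappa(s-\tau),\qquad t_*\le\tau\le s .
\]
Taking $\tau=r$ gives $\hat\eta(s)-\hat\eta(r)\le\ln2$. Letting $\tau\uparrow s$ gives $\dot{\hat\eta}(s)\le\kappa$, that is, $\eta(s)-\hat\eta(s)\le\kappa/\sigma$. By monotonicity, $\eta-\hat\eta\le\eta(s)-\hat\eta(r)\le\ell$ on $[r,s]$. So \eqref{eq:eta} and \eqref{eq:gain} bound the control effort:
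\[
\int_r^s|u|\le\frac w\nu e^{\beta\ell/\rho}\int_r^se^\eta\dot\eta
\le\frac w\nu e^{\beta\ell/\rho}e^{\eta(s)} .
\]
Substituting $\delta=\dot x-u$ in \eqref{eq:Finc}, we obtain
\[
\tfrac12F(s)\le\kappa\Big(2p\,m(s)+\frac w\nu e^{\beta\ell/\rho}e^{\eta(s)}\Big).
\]
Multiplying by $2we^{-\hat\eta(s)}\le2we^\ell e^{-\eta(s)}$ proves \eqref{eq:follow}.

\emph{Step 3: Each converter raises the peak error by a bounded factor.} Let $M=\max\{m,K\}$. This function is locally Lipschitz and nondecreasing, and $M(t_*)=K$. At almost every time with $\dot M>0$, one has $M=W>K$ and $\dot M=\dot W$, and \eqref{eq:max} holds. Let $S_i$ be the set of these times at which $i$ is active.

For $t\in S_i$, \eqref{eq:max} gives $M(t)<wF_i(t)e^{-\eta_i(t)}$. Since $M(t)>K$, \eqref{eq:follow} provides $s\in[t_*,t]$ with
\begin{equation}
\label{eq:record}
M(t)<wF_i(t)e^{-\eta_i(t)}\le KM(s)e^{-\eta_i(s)} .
\end{equation}
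Split $S_i$ at $T_i=\inf\{t\ge t_*:e^{\eta_i(t)}\ge K\}$, which may be infinite.

On $S_i$, \eqref{eq:max} and \eqref{eq:record} give $p_i\dot M\le F_i\le Ke^{\eta_i}M\le Ke^{\eta_i}\dot\eta_i/\nu_i$. As $M\ge K$, it follows that
\[
\frac{\dot M}M\le\frac1{p_i\nu_i}\,\frac{\dd}{\dd t}e^{\eta_i} .
\]
So the part of $S_i$ before $T_i$ adds at most $K/(p_i\nu_i)$ to $\ln M$.

For $t\in S_i$ with $t\ge T_i$, \eqref{eq:record} and $M(s)\le M(t)$ force $e^{\eta_i(s)}<K$. Thus $s<T_i$, and $M(t)<KM(T_i)$. So the rest of $S_i$ adds at most $\ln K$ to $\ln M$.

Summing over $i$ shows that, for all $t\ge t_*$,
\[
\|x(t)\|\le\bar pM(t)\le b:=\bar pK^{N+1}\exp\Big(\sum_i\frac K{p_i\nu_i}\Big).
\]
The claim for $\varepsilon$ follows from \eqref{eq:transfer}.
\end{proof}

\begin{remark}
The controller does not need to know $\Delta$ or $\kappa$. The bound $b$ is explicit but very conservative. The argument of \cite{zhang} uses $\sigma_{\min}(\mathcal H)>1/4$, the existence of $\lim|\xi_i-\hat\xi_i|$, and an invariance principle. None of these is needed here.
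\end{remark}

Next, we return to the full attack class. For the unchanged controller, the claimed boundedness survives on average.

\begin{theorem}
\label{thm:mean}
Given Assumption~\ref{ass:tree} and any attack satisfying \eqref{eq:env}, every solution of \eqref{eq:u}--\eqref{eq:model} satisfies
\begin{equation}
\label{eq:mean}
\limsup_{t\to\infty}\frac1t\int_0^t|\zeta_i|\le\frac{\kappa(\beta_i+\rho_i)}{\alpha_i\rho_i},\qquad i=1,\dots,N .
\end{equation}
Hence the time average of $\|x\|$, and under Assumption~\ref{ass:mask} that of $\|\varepsilon\|$, has an ultimate bound independent of all initial data.
\end{theorem}
\begin{proof}
Let $E=\frac12e^{-\kappa t}x^{\rm T}\mathcal Hx\ge0$ and $q_i=e^{\eta_i-\kappa t}$. Since $(\mathcal Hx)_i=-\zeta_i/c_i$, \eqref{eq:env} and \eqref{eq:gain} give
\[
\dot E\le\sum\nolimits_ic_i^{-1}\big(\Delta|\zeta_i|-w^{-1}q_i\zeta_i^2\big).
\]
From $(\dot\eta_i-2\kappa)^2\ge0$ we get $\nu_i^2q_i\zeta_i^2\ge4\kappa q_i(\dot\eta_i-\kappa)=4\kappa\dot q_i$. Integration now yields
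\[
\sum_i\frac{4\kappa\,(q_i(t)-1)}{wc_i\nu_i^2}\le E(0)+\sum_i\frac{\Delta\,\eta_i(t)}{c_i\nu_i}.
\]
So $\bar\eta=\max_i\eta_i$ satisfies $e^{\bar\eta-\kappa t}\le A(1+\bar\eta)$ for a constant $A$. For $0<\vartheta<1$, the inequality $1+\bar\eta\le e^{\vartheta\bar\eta}/\vartheta$ gives $(1-\vartheta)\bar\eta\le\kappa t+\ln(A/\vartheta)$. Hence $\limsup\bar\eta/t\le\kappa$, which is \eqref{eq:mean}. The last claim follows from $x=-(\mathcal C\mathcal H)^{-1}\zeta$ and \eqref{eq:transfer}.
\end{proof}

\begin{remark}
The constant in \eqref{eq:mean} is attained. For the gradual attack $\delta_i=e^{\kappa t}$, \eqref{eq:follow} and the boundedness of $m$ show that $\kappa t-\eta_i(t)$ is bounded above.
\end{remark}

Finally, a pointwise bound holds for the full class if the gains keep growing while the attacker waits. We use the fact that a quadratic exponent overtakes every linear one, as does the regularizer in \cite{raj2}.

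\begin{theorem}
\label{thm:ramp}
Given Assumption~\ref{ass:tree}, replace $|\zeta_i|$ by $|\zeta_i|+t$ in \eqref{eq:adapt}, and put $B=w\Delta e^{\kappa^2/(2\underline\nu)}$. Under any attack satisfying \eqref{eq:env}, every solution of the modified system \eqref{eq:u}--\eqref{eq:model} satisfies
\[
W(t)\le B+W(t_0)e^{-(t-t_0)/(w\bar p)},\qquad t\ge t_0\ge0 .
\]
Under Assumption~\ref{ass:mask}, $\varepsilon$ is UUB with arbitrary $c$.
\end{theorem}
\begin{proof}
Make the same replacement in \eqref{eq:eta}. Lemmas~\ref{lem:gain} and~\ref{lem:max} then hold with the same proofs. Now $\eta_i\ge\underline\nu t^2/2\ge\kappa t-\kappa^2/(2\underline\nu)$, so $|\delta_i|\le w^{-1}e^{\eta_i}B$. By \eqref{eq:max}, $\dot W\le-(W-B)/(w\bar p)$ a.e.\ where $W>B$, which gives the estimate. Assumption~\ref{ass:mask} bounds $W(t_0)$ in terms of $\|\varepsilon(t_0)\|$, uniformly in $t_0$, and \eqref{eq:transfer} completes the proof.
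\end{proof}

\begin{remark}
The modified controller is still fully distributed and uses neither $\Delta$ nor $\kappa$. Its gains diverge even when there is no attack, which limits its practical use.
\end{remark}

\section{Analytical Validation}
\label{sec:val}

This section carries the counterexample over to the unreduced equations and checks Definition~\ref{def:grad} on concrete signals.

\subsection{Counterexample With Masks, Observer, and Network}

Consider a resistive network $I=YV$. The row sums $y=Y\mathbf 1_N$ of its conductance matrix are nonnegative. Let $V^s$ and $I^s=YV^s$ be the desired operating point, so that $R_iI_i^s=kI_{ss}^{\rm pu}$ for all $i$.

\begin{theorem}
\label{thm:circuit}
For this network, fix any graph, controller gains, values $\xi_i(0)$ and $\hat\xi_i(0)$, mask decay rates, and $\kappa_i>0$. There is $\vartheta>0$ such that, whenever $|\lambda_i|,|\gamma_i|\le\vartheta$ for all $i$, some continuous EU-FDI attack with rates $\kappa_i$ gives a solution of \eqref{eq:droop}--\eqref{eq:adapt} with $\varepsilon(0)=0$ and $\varepsilon$ unbounded.
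\end{theorem}
\begin{proof}
For $0<\vartheta\le1$, set
\[
V=V^s+\vartheta f\mathbf 1_N,\qquad\bar V=(V_{\rm ref}+\vartheta f)\mathbf 1_N ,
\]
so that $I=I^s+\vartheta fy$. Then \eqref{eq:obs} holds, and $\varepsilon_i=\vartheta(1+R_iy_i)f$ starts at zero and is unbounded.

The right side of \eqref{eq:zeta} is affine in $(\phi,\psi)$ and vanishes at $(V_{\rm ref}\mathbf 1_N,I^s)$. Hence \eqref{eq:mask} gives $|\zeta_i|\le\vartheta A(f+e^{-\chi t})$, where $\chi$ is the smallest mask decay rate and $A$ does not depend on $\vartheta$ or the mask amplitudes. Lemma~\ref{lem:gain} uses only \eqref{eq:adapt}, so the gains $e^{\xi_i}$ are again uniformly bounded. Equation \eqref{eq:droop} holds with
\[
\delta_i=\vartheta(1+R_iy_i)\dot f-e^{\xi_i}\zeta_i .
\]
By \eqref{eq:f}, $|\delta_i|$ is at most a fixed multiple of $\vartheta(1+t)^4$, and hence at most $e^{\kappa_it}$ when $\vartheta$ is small.
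\end{proof}

\subsection{Exponential Attacks}

In the experiments of \cite{zhang}, each attack is zero before an onset time $T$ and has the form $d_ie^{\kappa_it}$ afterwards. For $t\ge T$,
\[
|\delta_i(t)|=|d_i|e^{\kappa_iT}+\kappa_i\Big|\int_0^t\delta_i\Big| .
\]
These attacks are therefore gradual, with $\kappa=\max_i\kappa_i$ and $\Delta=\max_i|d_i|e^{\kappa_iT}$. Theorem~\ref{thm:gradual} applies to them, in agreement with the bounded responses reported there.

\subsection{Polynomial and Oscillating Attacks}

\begin{lemma}
\label{lem:ode}
Suppose that, for each $i$, there is a monic real polynomial $P_i$ of degree $n_i\ge1$ such that $\delta_i\in C^{n_i}[0,\infty)$ and $P_i(\dd/\dd t)\delta_i$ is bounded. Then the attack is gradual for some $\Delta$ and $\kappa$.
\end{lemma}
\begin{proof}
Fix $i$ and $t\ge1$. Let $v$ solve $P_i(\dd/\dd t)v=0$ with the same initial data as $\delta_i$ at time $t-1$. By variation of constants, $|\delta_i-v|\le A_1$ on $[t-1,t]$, with $A_1$ independent of $t$. The homogeneous solutions form a finite-dimensional, translation-invariant space, on which $\max_{t-1\le s\le t}|\int_s^tv|$ is a norm. So $|v(t)|$ is at most $A_2$ times this norm, with $A_2$ independent of $t$. Thus
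\[
|\delta_i(t)|\le A_1+A_1A_2+2A_2\max_{0\le s\le t}\Big|\int_0^s\delta_i\Big| .
\]
Since $\delta_i$ is also bounded on $[0,1]$, \eqref{eq:grad} follows.
\end{proof}

Taking $P_i(s)=s^{n_i}$ gives all polynomially unbounded attacks of \cite[Definition~1]{zhang}, namely those with a bounded derivative of some order. The lemma also covers every finite sum of terms $d\,t^je^{at}\cos(\Omega t+\varphi)$ with integers $j\ge0$.

\section{Conclusion}
\label{sec:conc}
An exponential envelope on the attack does not keep the regulation error bounded under the controller of \cite{zhang}. The gain responds to the integral of the error, and an attacker can create high peaks with a small integral. For the consensus model of that work, under Assumptions~\ref{ass:tree} and~\ref{ass:mask}, the same controller achieves UUB regulation under gradual attacks and a bounded mean error under all EU-FDI attacks. A ramp in the adaptive law gives UUB regulation under all EU-FDI attacks, at the cost of diverging gains. These positive results have not been proved here for the unreduced network equations.

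\end{document}
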